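# On phase lag and rectification in signed scaled graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signed scaled graph (SSG) uses the Hilbert transform to separate phase lead from phase lag. Systems whose SSG lies in the closed lower half-plane are called SSG-negative imaginary. We ask which nonlinear systems have this property. For continuously differentiable, globally Lipschitz and globally exponentially stable state-space systems, we show that it rules out *rectification*: for every bounded input, the long-run mean output is a fixed symmetric matrix times the long-run mean input. If the system is also incrementally exponentially stable and its input enters linearly, a converse holds: a parallel linear filter can make it SSG-negative imaginary if and only if it does not rectify. We also classify the fully actuated mechanical systems with continuously differentiable coefficients that lag along all rest-to-rest motions. They are exactly the Liénard systems with constant inertia, linear stiffness and monotone position-dependent damping. As an application, a well-posed positive feedback loop of a lagging and a strictly lagging system in our state-space class, both with constant feedthrough, is finite-gain stable if and only if its linearization is.

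## I. Introduction

The Nyquist diagram of a linear time-invariant (LTI) system shows at a glance whether the system provides phase lead or phase lag. The scaled graph [1], [2] carries much of this graphical reasoning over to nonlinear systems, but its symmetry about the real axis hides the difference between the two. Van den Eijnden, Chen, Scheres, Chaffey and Lanzon [3] restore this difference in the *signed scaled graph* (SSG). Building on [4], they assign each input-output pair to a half-plane according to the correlation between the output and the Hilbert transform of the input. This leads them to the class of *SSG-negative imaginary* systems, proposed as a nonlinear counterpart of the negative imaginary systems of [6].

It is not evident which nonlinear systems belong to this class. The examples in [3] are LTI, and so is the setting of the comparison with the Davis–Wielandt shell in [5]. The phase bounds in [4] for sector nonlinearities and very strictly passive systems are symmetric about zero. The established nonlinear theory [7]–[10] has many examples, but it is based on the time derivative of the output and gives no information about the Hilbert sign.

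This paper makes three contributions.

First, for a standard class of exponentially stable systems, we show that a fixed Hilbert sign forces a conservation law: the output is a constant gain times the input, minus the time derivative of a function of the state. For incrementally exponentially stable systems in which the input enters linearly, this law is the only obstruction, up to a parallel LTI filter. When a scalar system violates the law, the closure of its SSG contains the full circle whose diameter joins the zero- and infinite-frequency gains of the linearization.

Second, we characterize the fully actuated mechanical systems that lag along all rest-to-rest motions. We also show that neither of the two nonlinear negative imaginary properties implies the other.

Third, for a lagging and a strictly lagging system in our class, both with constant feedthrough, we show that finite-gain stability of a well-posed positive feedback loop is decided by its linearization. The closest earlier work is that of Zhao, Chen and Khong [10], which extends [11]. It gives sufficient conditions for derivative-based negative imaginary systems under additional hypotheses at zero and infinite frequency, and its Example 1 has our conservation law built in. We use the frequency splitting of [10], [11], but here the low-frequency structure is a consequence of the phase property.

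Section II collects definitions and a motivating example. Section III contains the conservation law, its converse and its consequences. Section IV treats mechanical systems and the classical definition, and Section V concludes.

**Notation.** Signals in $\mathcal L_q$ are defined on $[0,\infty)$ and extended by zero. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $\mathcal L_2$ inner product and norm, $\|\cdot\|_T$ for the norm on $[0,T]$, and $\mathcal L_{2e}$ for the locally square-integrable signals. The Fourier transform and running mean of $u$ are
$$\tilde u(\omega)=\int u(t)e^{-j\omega t}dt,\qquad \bar u_T=\frac1T\int_0^Tu(t)\,dt .$$
The space $\mathcal D$ consists of the signals in $\mathcal L_2(\mathbb R)$ whose distributional derivative is in $\mathcal L_2(\mathbb R)$. LTI systems are real rational and proper, and $L(s)=(s+1)^{-1}I$. The letter $\kappa$ denotes a positive constant that may change from line to line.

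## II. Preliminaries and motivation

### A. Signed scaled graphs

Let $\hat u=\frac1{\pi t}*u$ be the Hilbert transform of $u$, with Fourier multiplier $-j\operatorname{sgn}\omega$. For $u,y\in\mathcal L_2(\mathbb R)$ put
$$\sigma(u,y)=\int_{-\infty}^{\infty}\hat u(t)^\top y(t)\,dt .$$
This bilinear form is antisymmetric and shift invariant, and $|\sigma(u,y)|\le\|u\|\|y\|$. We have $\sigma(u,Su)=0$ for every symmetric matrix $S$, and
$$\sigma\big(u(\vartheta\,\cdot),y(\vartheta\,\cdot)\big)=\vartheta^{-1}\sigma(u,y),\qquad \vartheta\in\mathbb R\setminus\{0\}.\tag{1}$$
If $u$ and $y$ have disjoint compact supports, then
$$\sigma(u,y)=\frac1\pi\iint\frac{u(s)^\top y(t)}{t-s}\,ds\,dt.\tag{2}$$
For $a,b\in\mathcal D$, Plancherel's theorem and the identity $\int|1-e^{j\omega\tau}|^2\tau^{-2}d\tau=2\pi|\omega|$ give the classical formula
$$[a,b]:=\sigma(\dot a,b)=\frac1{2\pi}\int|\omega|\,\tilde a^*\tilde b\,d\omega=\frac1{2\pi}\iint\frac{(a(t)-a(s))^\top(b(t)-b(s))}{(t-s)^2}\,ds\,dt.\tag{3}$$
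Thus $[\cdot,\cdot]$ is symmetric and positive semidefinite.

Consider a system $H:\mathcal L_2\to\mathcal L_2$ with $H0=0$. A pair $u\ne0$, $y=Hu$ determines a complex number $z$, up to conjugation, by
$$\operatorname{Re}z=\frac{\langle u,y\rangle}{\|u\|^2},\qquad |z|=\frac{\|y\|}{\|u\|}.\tag{4}$$
The set $\mathrm{SSG}(H)$ keeps the lower of the two points if $\sigma(u,y)>0$, the upper one if $\sigma(u,y)<0$, and both if $\sigma(u,y)=0$. This is the orientation of the examples and of Section IV in [3], and it agrees with the Nyquist diagram. (The phase formula in [3], read literally, gives the mirror image.)

According to [3, Definition 4], $H$ is *SSG-negative imaginary* if for each $u$ there is an $\varepsilon>0$ with $\sigma(u,y)\ge\varepsilon(\|u\|\|y\|-|\langle u,y\rangle|)$. Equivalently, $\mathrm{SSG}(H)$ lies in the closed lower half-plane. We use one weaker and one stronger property.

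**Definition 1 (Lag and lead).** The system $H$ *lags* if $\sigma(u,Hu)\ge0$ for all $u\in\mathcal L_2$, and it *leads* if $-H$ lags. It *strictly lags* if there is a continuous $\nu:(0,\infty)\to(0,\infty)$ such that
$$\sigma(u,Hu)\ge\int_0^\infty\nu(\omega)|\tilde u(\omega)|^2d\omega\quad\text{for all }u\in\mathcal L_2 .$$

Strictly lagging systems are SSG-negative imaginary, and SSG-negative imaginary systems lag. For a stable LTI system $G$,
$$\sigma(u,Gu)=\frac1{2\pi}\int_0^\infty\tilde u^*\,j\big(G(j\omega)-G(j\omega)^*\big)\tilde u\,d\omega.\tag{5}$$
Hence lag and strict lag reduce to the negative imaginary and strictly negative imaginary properties of [6]. In particular, $L$ strictly lags.

### B. A class of nonlinear systems

Let $\mathcal N$ be the class of systems $H:u\mapsto y$ of the form
$$\dot x=f(x,u),\qquad y=h(x,u),\qquad x(0)=0,\qquad u(t),y(t)\in\mathbb R^m,\tag{6}$$
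where $f,h$ are $C^1$, globally Lipschitz and zero at the origin, and the origin is globally exponentially stable for the flow $\phi_t$ of $\dot x=f(x,0)$. This class is a vector space containing the stable LTI systems. We denote the linearization of $H$ at the origin by $G$, and put
$$K=G(0),\qquad D=G(\infty).$$

**Lemma 1.** *Let $H\in\mathcal N$. Then $A=\partial_xf(0,0)$ is Hurwitz, and the following hold.*

(i) *There are $\kappa,\lambda>0$ such that, from any initial state,*
$$|x(t)|\le\kappa e^{-\lambda t}|x(0)|+\kappa\int_0^te^{-\lambda(t-s)}|u(s)|\,ds .$$

(ii) *Let $u\in\mathcal L_q$ with $q\in\{1,2\}$. If $\xi_k\to0$, $u_k\to u$ pointwise and $|u_k|\le|u|$, then the response to $u_k$ from the initial state $\xi_k$ converges to $Hu$ in $\mathcal L_q$.*

(iii) *For bounded $u\in\mathcal L_2$ we have $\|Hu-Gu\|\le\eta(\|u\|_\infty)\|u\|$, where $\eta(r)\to0$ as $r\to0$.*

*Proof.* Choose $t_0$ with $|\phi_{t_0}(\xi)|\le|\xi|/2$ for all $\xi$. Differentiating at $\xi=0$ shows that $A$ is Hurwitz. Comparison with the unforced solution and Gronwall's inequality give
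$$|x(t+t_0)|\le\tfrac12|x(t)|+\kappa\int_t^{t+t_0}|u(s)|\,ds .$$
On shorter intervals the same bound holds with $\kappa$ in place of $1/2$. Iteration proves (i).

In (ii), the states converge pointwise by Gronwall's inequality, and (i) supplies a majorant for dominated convergence.

In (iii), part (i) gives $\|x\|_\infty\le\kappa\|u\|_\infty$ and $\|x\|\le\kappa\|u\|$. The Taylor remainders of $f$ and $h$ are $o(|x|+|u|)$, and $Hu-Gu$ is the response of a stable LTI system to these remainders. ∎

### C. Motivating example

**Example 1 (Two nonlinear lead filters).** Let $\psi\in C^1(\mathbb R)$ be nonlinear, with $\psi(0)=0$, $\psi'(0)=1$ and $\delta\le\psi'\le1/\delta$ for some $\delta\in(0,1)$. Equip $\dot x=-\psi(x)+u$ with the outputs
$$H_au=u-\psi(x),\qquad H_bu=u-x .$$
Both systems have the linearization $s/(s+1)$, and both approach it in $\mathcal L_2$-gain as $\delta\to1$.

The motivating example of [3] places $s/(s+1)$ in negative feedback with $k/(s+1)^2$. That loop is stable for all $k>0$, whereas unsigned scaled graphs certify only $k<8$. One might expect the sign to be equally useful for $H_a$ and $H_b$ when $\delta$ is close to one. We will see that $H_a$ leads for every such $\psi$, while for $H_b$ the signed separation condition fails for every such $\psi$ once $k\ge8$. ∎

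## III. Phase lag and rectification

### A. A conservation law

**Definition 2 (Rectification).** A system $H\in\mathcal N$ is *rectification-free* if $\bar y_T-K\bar u_T\to0$ as $T\to\infty$ for every bounded input $u$, where $y=Hu$. Otherwise it *rectifies*.

Stable LTI systems are rectification-free. In general, the property requires both a linear static characteristic and that oscillations in the input never shift the mean output. To express it in terms of the state, define
$$p(\xi)=\int_0^\infty h(\phi_t(\xi),0)\,dt,$$
and note that $|p(\xi)|\le\kappa|\xi|$.

**Lemma 2.** *A system $H\in\mathcal N$ is rectification-free if and only if, for all $u\in\mathcal L_{2e}$ and $t\ge0$,*
$$p(x(t))=\int_0^t\big(Ku(s)-y(s)\big)\,ds.\tag{7}$$

*Proof.* Bounded inputs give bounded states, so (7) is sufficient.

For necessity, put $J(u)=\int_0^\infty(Hu-Ku)\,dt$ for $u\in\mathcal L_1$. Let $u$ be bounded and compactly supported, and repeat it with a large period $T_p$. By Lemma 1(i), the states at the times $kT_p$ tend to zero as $T_p\to\infty$, uniformly in $k$. By Lemma 1(ii), the integral of $y-Ku$ over the $k$th period then tends to $J(u)$, uniformly in $k$. For each $T_p$, the Cesàro mean of these integrals is zero. Hence $J(u)=0$.

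Truncation and Lemma 1(ii) extend this to all $u\in\mathcal L_1$. Finally, (7) is the identity $J(u\mathbf 1_{[0,t]})=0$. ∎

The link with phase rests on the following observation. A constant segment of a trajectory contributes nothing to $\sigma$ by itself. However, since $1/t$ is not integrable, its interaction with the mean of an earlier segment can be made arbitrarily large.

**Lemma 3.** *Let $u,y$ be bounded signals and $c,d\in\mathbb R^m$. For $R>2$ and $T>0$ put*
$$u_{T,R}=u\mathbf 1_{[0,T]}+c\mathbf 1_{[2T,RT]},\qquad y_{T,R}=y\mathbf 1_{[0,T]}+d\mathbf 1_{[2T,RT]} .$$
*Suppose that for each fixed $R$, as $T\to\infty$, the pair $(u_{T,R},y_{T,R})$ is within $\mathcal L_2$-distance $O(1)$ of a pair with $\sigma\ge0$. Then*
$$\liminf_{T\to\infty}\big(d^\top\bar u_T-c^\top\bar y_T\big)\ge0.\tag{8}$$

*Proof.* For fixed $R$, both signals have norm $O(\sqrt T)$. Hence $\sigma(u_{T,R},y_{T,R})\ge-O(\sqrt T)$.

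The pairing of the two constant segments is $c^\top d\,\sigma(\mathbf 1_{[2T,RT]},\mathbf 1_{[2T,RT]})=0$. By (2),
$$\sigma(u_{T,R},y_{T,R})=\sigma(u\mathbf 1_{[0,T]},y\mathbf 1_{[0,T]})+\frac1\pi\int_0^T\big(d^\top u(s)-c^\top y(s)\big)\ln\frac{RT-s}{2T-s}\,ds .$$
The first term is at most $T\|u\|_\infty\|y\|_\infty$, and the logarithm lies in $[\ln R-\ln2,\ln R]$. Therefore
$$-O(T^{-1/2})\le\beta+\frac{\ln R}{\pi}\big(d^\top\bar u_T-c^\top\bar y_T\big),$$
where $\beta$ is independent of $T$ and $R$. Let $T\to\infty$ and then $R\to\infty$. ∎

**Theorem 1.** *If $H\in\mathcal N$ lags or leads, then $K=K^\top$ and $H$ is rectification-free. In particular, every SSG-negative imaginary system in $\mathcal N$ satisfies*
$$y=Ku-\frac{d}{dt}\,p(x).\tag{9}$$

*Proof.* Replacing $H$ by $-H$ if necessary, assume that $H$ lags.

By the implicit function theorem, each small constant input $c$ has an equilibrium $x_c$ near the origin, with output $d(c)=Kc+o(|c|)$. Choose $P\succ0$ with $PA+A^\top P=-2I$. Then $P\,\partial_xf+(\partial_xf)^\top P\preceq-I$ near the origin. For small $c$, the Lyapunov function $(x-x_c)^\top P(x-x_c)$ shows that $x_c$ attracts a fixed neighbourhood of the origin exponentially.

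Let $u$ be bounded and $y=Hu$, and apply the input $u_{T,R}$. The state is bounded at time $T$, so it is $O(e^{-\lambda T})$ at time $2T$. With $d=d(c)$ and $T$ large, the difference $Hu_{T,R}-y_{T,R}$ thus consists of three exponentially decaying transients of bounded size, starting at $T$, $2T$ and $RT$. Its norm is $O(1)$, and Lemma 3 applies.

Consequently, every accumulation point $(a,b)$ of the bounded family $(\bar u_T,\bar y_T)$ satisfies
$$d(c)^\top a-c^\top b\ge0\quad\text{for all small }c .$$
The left-hand side vanishes at $c=0$, so its gradient vanishes there too. This gives $b=K^\top a$, and hence $\bar y_T-K^\top\bar u_T\to0$. Taking $u\equiv c$ gives $d(c)=K^\top c$, so $K=K^\top$. Equation (9) follows from Lemma 2. ∎

**Remark 1.** Lemma 3 also applies outside $\mathcal N$. The hybrid integrator-gain system follows $\dot y=\omega_hu$, projected onto the sector between $y=0$ and $y=k_hu$, with $\omega_h,k_h>0$. It is negative imaginary in the classical sense [12]. For $u=1-\cos t$, its output is periodic and satisfies $y\le k_hu$, with strict inequality for small $t>0$. A plateau $u=c$ with fixed ramps gives $y=k_hc$ after a fixed finite time. The limit in (8) is therefore a positive multiple of $c$, which can have either sign. Thus this element neither lags nor leads.

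### B. A converse result

Being rectification-free does not determine a sign, since every stable LTI system has this property. The appropriate converse therefore allows an LTI correction. Consider systems in which the input enters linearly,
$$\dot x=f_0(x)+Bu,\qquad y=h_0(x)+Du.\tag{10}$$
Any system (6) driven through a strictly proper LTI actuator has this form. We call (10) *incrementally exponentially stable* if any two solutions with the same input satisfy $|x(t)-x'(t)|\le\kappa e^{-\lambda t}|x(0)-x'(0)|$, with $\kappa,\lambda>0$ independent of the input and the initial states.

**Theorem 2.** *Let $H\in\mathcal N$ have the form (10) and be incrementally exponentially stable. Put $G_0=D+(K-D)L$. The following are equivalent.*

(a) *$H+G_c$ is SSG-negative imaginary for some stable LTI system $G_c$.*

(b) *$H$ is rectification-free.*

(c) *There is a $\mu\ge0$ such that*
$$|\sigma(u,Hu-G_0u)|\le\mu\,\sigma(u,Lu)\quad\text{for all }u\in\mathcal L_2 .$$

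*If these conditions hold and $K,D$ are symmetric, then $H+\mu'L$ strictly lags for all sufficiently large $\mu'$.*

*Proof.* (a)⇒(b). The system $H+G_c$ is rectification-free by Theorem 1. So is $G_c$, and hence so is their difference.

(c)⇒(a). The system $H-G_0+(\mu+1)L$ strictly lags.

(b)⇒(c). Let $v=Lu$, so that $u=v+\dot v$ and $\sigma(u,Lu)=[v,v]$. Incremental stability with zero input makes $p$ globally Lipschitz. Hence the signals
$$z=h_0(x)-(K-D)v,\qquad r=p(x)-(K-D)v$$
belong to $\mathcal D$. We have $z=Hu-G_0u$. Since $G_0u=Ku-(K-D)\dot v$, Lemma 2 gives $z=-\dot r$. Therefore
$$\sigma(u,z)=\sigma(\dot v,z)-\sigma(v,\dot r)=[v,z+r].\tag{11}$$

We next bound the increments of $x$ by those of $v$. The variable $\xi=x-Bv$ satisfies
$$\dot\xi=f_0(\xi+Bv)+Bv .$$
The right-hand side is Lipschitz in $(\xi,v)$. Two solutions with the same $v$ correspond to solutions of (10) with the same $u$, so their distance is halved after a fixed time $t_0$. Comparison on intervals of length $t_0$ gives, for two inputs,
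$$|\xi(t+t_0)-\xi'(t+t_0)|\le\tfrac12|\xi(t)-\xi'(t)|+\kappa\int_t^{t+t_0}|v-v'|\,ds .$$
Iterating from zero initial states, as in Lemma 1, yields $\|x-x'\|\le\kappa\|v-v'\|$.

Take for $u'$ the input $u$ delayed by $\tau>0$. Squaring and integrating against $d\tau/\tau^2$, we obtain from (3) that $[x,x]\le\kappa[v,v]$. As $z+r$ is a Lipschitz function of $(x,v)$, formula (3) also gives $[z+r,z+r]\le\kappa[v,v]$. The Cauchy–Schwarz inequality in (11) proves (c).

Finally, if $K,D$ are symmetric, then $\sigma(u,G_0u)=[v,(K-D)v]$, whose modulus is at most $\kappa[v,v]$. This proves the last statement. ∎

The implication (a)⇒(b) holds throughout $\mathcal N$. The reverse implication does not.

**Remark 2.** Let $W(s)=s/(s+1)^2$ and $Hu=W(1-\cos u)$. This system is rectification-free and its state is incrementally exponentially stable, but its input enters nonlinearly. Take $u=\chi\cos\Omega t+\epsilon v$, with $\chi\neq0$ and $v$ smooth and compactly supported. As $\Omega\to\infty$, the signal $1-\cos u$ converges weakly to its average $m_\epsilon$ over the fast phase, where $m_\epsilon=m_0+O(\epsilon)$ and $m_0\ne0$. The operator $W$ is compact on signals with a fixed compact support. Hence, for every stable LTI $G_c$,
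$$\lim_{\Omega\to\infty}\sigma(u,Hu+G_cu)=\epsilon\,\sigma(v,Wm_0)+O(\epsilon^2).$$
Since $Wm_0\neq0$, we can choose $v$ with $\sigma(v,Wm_0)<0$, shifting both $\chi$ and $v$ to the positive time axis if necessary. Thus $H+G_c$ does not lag.

For a common model structure, Theorem 2 gives a test that can be read from the block diagram.

**Corollary 1.** *Let $Hu=W_2\,\psi(W_1u)$, where $W_1,W_2$ are stable scalar LTI systems and $W_1\neq0$ is strictly proper. Let $\psi$ be $C^1$, globally Lipschitz and nonlinear, with $\psi(0)=0$. A stable parallel LTI filter can make $H$ SSG-negative imaginary if and only if $W_2(0)=0$.*

*Proof.* The cascade satisfies the hypotheses of Theorem 2. Put $\psi_0(a)=\psi(a)-\psi'(0)a$. For bounded $u$, the difference $\bar y_T-K\bar u_T$ equals $W_2(0)$ times the running mean of $\psi_0(W_1u)$, up to $o(1)$. This proves sufficiency.

Suppose that $W_2(0)\ne0$ and that $H$ is rectification-free. Write $W_1=n_1/d_1$ with polynomials $n_1,d_1$, and let $b$ be smooth and compactly supported. Repeating the input $d_1(\frac d{dt})b$ periodically shows that $\int\psi_0(z)\,dt=0$ for $z=n_1(\frac d{dt})b$. Varying $b$ gives $n_1(-\frac d{dt})\psi_0'(z)=0$ in the sense of distributions. Since $\psi_0'(z)$ has compact support, it vanishes. By scaling $b$, the signal $z$ can attain any real value. Hence $\psi_0=0$, a contradiction. ∎

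### C. The SSG of a rectifying system

By Theorem 1, a rectifying system has inputs with either sign of $\sigma$. These values of $\sigma$ may be very small, but their effect on the SSG does not depend on their size.

**Theorem 3.** *Let $H\in\mathcal N$ with $m=1$. If $H$ neither lags nor leads, and in particular if it rectifies, then the closure of $\mathrm{SSG}(H)$ contains the circle*
$$\left\{z\in\mathbb C:\ \left|z-\tfrac{K+D}2\right|=\tfrac{|K-D|}2\right\}.$$

*Proof.* We concatenate widely separated signals, as in [13]. By Lemma 1(ii), there is a bounded, compactly supported $u_0$ for which $\sigma(u_0,Hu_0)$ is nonzero and has either prescribed sign. For $\alpha\in[0,1]$ put
$$v_k(t)=k^{-1/2}\big(\sqrt\alpha+\sqrt{2(1-\alpha)}\cos kt\big)\mathbf 1_{[0,k]}(t).$$
As $k\to\infty$, we have $\|v_k\|\to1$ and $\|v_k\|_\infty\to0$. A fraction $\alpha$ of the energy concentrates at frequency zero, and the rest escapes to infinity. Thus
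$$\langle v_k,Gv_k\rangle\to\alpha K+(1-\alpha)D,\qquad\|Gv_k\|^2\to\alpha K^2+(1-\alpha)D^2,\qquad\sigma(v_k,Gv_k)\to0 .$$

For $E>0$, let $u=u_0+Ev_k(\cdot-T)$. Lemma 1(i),(ii) gives
$$Hu=Hu_0+\big(H(Ev_k)\big)(\cdot-T)+o(1)\quad\text{in }\mathcal L_2\text{ as }T\to\infty .$$
All cross terms in $\|u\|^2$, $\langle u,Hu\rangle$, $\|Hu\|^2$ and $\sigma(u,Hu)$ vanish in this limit, because the shifted signals converge weakly to zero.

Next let $k\to\infty$. By Lemma 1(iii), $H(Ev_k)-EGv_k\to0$, so $\sigma(u,Hu)\to\sigma(u_0,Hu_0)$. For every $E$, the half-plane is therefore selected by $u_0$. Letting $E\to\infty$ in (4), we obtain limit points in both closed half-planes with
$$\operatorname{Re}z=\alpha K+(1-\alpha)D,\qquad|z|^2=\alpha K^2+(1-\alpha)D^2 .$$
These satisfy $|z|^2-(K+D)\operatorname{Re}z+KD=0$, and they cover the circle as $\alpha$ varies. ∎

### D. An interconnection result

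The conservation law makes a lagging system behave like the matrix $K$ at low frequencies, whatever the signal amplitude. We apply this to the positive feedback loop
$$u_1=w_1+H_2u_2,\qquad u_2=w_2+H_1u_1.\tag{12}$$
The loop is *finite-gain stable* if it has a unique causal solution on $\mathcal L_{2e}$ and there is a $\gamma$ with $\|u\|\le\gamma\|w\|$ for all $w=(w_1,w_2)\in\mathcal L_2$.

**Theorem 4.** *Let $H_1,H_2\in\mathcal N$ have outputs $y_i=h_i(x_i)+D_iu_i$, with $I-D_1D_2$ invertible. Suppose that $H_1$ lags and $H_2$ strictly lags. Then (12) is finite-gain stable if and only if the loop of the linearizations $G_1,G_2$ is finite-gain stable.*

*If also $D_1D_2=0$ and $D_2\succeq0$, this holds if and only if $\lambda_{\max}(K_1K_2)<1$.*

The proof is given in Appendix A. Compared with [3, Theorem 4], this result assumes a state-space model and strict lag of one system. In return, its condition is necessary and sufficient, and no inputs are excluded.

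**Example 2 (Two nonlinear lead filters revisited).** For the first filter of Example 1,
$$\sigma(u,-H_au)=\sigma(\dot x+\psi(x),\psi(x))=[x,\psi(x)]\ge\delta[x,x].$$
Moreover, $Lu=sLx+L\psi(x)$, so (3) gives $[Lu,Lu]\le\kappa[x,x]$. Hence $-H_a$ strictly lags. Apply Theorem 4 with $H_1=k/(s+1)^2$ and $H_2=-H_a$. The linearized characteristic polynomial $(s+1)^3+ks$ is Hurwitz, so the nonlinear loop is finite-gain stable for every $k>0$.

The second filter has $K=0$ and static characteristic $c-\psi^{-1}(c)\not\equiv0$, so it rectifies. By Theorem 3, the closure of $\mathrm{SSG}(-\tau H_b)$ contains the circle with diameter $[-\tau,0]$. The separation condition of [3, Theorem 2] requires this set to stay at a positive distance from the inverse of $\mathrm{SSG}(H_1)$ for all $\tau\in(0,1]$. The closure of that inverse contains
$$1/H_1(j\sqrt3)=(-2+2j\sqrt3)/k,$$
which lies on the circle when $\tau=8/k$. The condition therefore fails for all $k\ge8$, however weak the nonlinearity is. ∎

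## IV. Nonlinear system characterizations

### A. Mechanical systems

Theorem 2 characterizes lag up to an LTI correction. For fully actuated mechanical systems, an exact classification is possible without any correction. Consider
$$M(y)\ddot y+g(y,\dot y)=u,\qquad y(t)\in\mathbb R^m,\tag{13}$$
where $M$ and $g$ are $C^1$ and $g(0,0)=0$. We assume neither stability nor a global Lipschitz bound. The matrix $M$ may be singular, so first-order equations are included.

A *rest-to-rest motion* is a smooth, compactly supported $y$, together with the input given by (13). A map $C:\mathbb R^m\to\mathbb R^m$ is *monotone* if $(C(a)-C(b))^\top(a-b)\ge0$ for all $a,b$. It is *strongly monotone* if this expression is at least $\delta|a-b|^2$ for some $\delta>0$.

**Theorem 5.** *The inequality $\sigma(u,y)\ge0$ holds along all rest-to-rest motions of (13) if and only if (13) is a Liénard system*
$$M\ddot y+\frac d{dt}C(y)+Sy=u,\tag{14}$$
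*where $M,S$ are constant symmetric matrices and $C$ is a monotone $C^1$ map with $C(0)=0$.*

*If, in addition, $M,S\succ0$ and $C$ is strongly monotone and globally Lipschitz, then $u\mapsto y$ belongs to $\mathcal N$ and strictly lags.*

The proof is given in Appendix B. In the scalar case, the only nonlinearity allowed is a nonnegative damping coefficient that depends on position. The Duffing oscillator, the pendulum, a mass with smooth nonlinear velocity-dependent friction, and every manipulator with configuration-dependent inertia are excluded. Each has a rest-to-rest motion whose SSG point lies in the open upper half-plane.

### B. Classical negative imaginary systems

For a stable system without feedthrough that starts at rest, the definitions in [8]–[10] imply
$$\langle u,\dot y\rangle\ge0.\tag{15}$$
The classical property does not imply lag. The map $u\mapsto x$ in Example 1 has the storage function $\int_0^x\psi$ for the supply rate $u\dot x$, but it rectifies. The next example shows that the opposite implication fails too. Hence Theorem 4 covers systems outside the derivative-based theory.

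**Example 3 (Strict lag without (15)).** Let $W(s)=s/(s+1)^2$. For $\Omega\ge1$, put $L_\Omega(s)=L(s/\Omega)$, $W_\Omega(s)=W(s/\Omega)$ and $\psi_\Omega(a)=\sin a\,\sin\Omega a$. Define $H_\Omega\in\mathcal N$ by
$$H_\Omega u=Lu+L_\Omega u+W_\Omega\,\psi_\Omega(Wu).$$
For $\omega>0$, we have $-\operatorname{Im}L(j\omega)=|W(j\omega)|\le1/2$. By (5),
$$\sigma(u,Lu)\ge2\|Wu\|^2,\qquad\sigma(u,L_\Omega u)\ge2\|W_\Omega u\|^2 .$$
Since $|\psi_\Omega(a)|\le|a|$, the nonlinear term contributes at most $\|W_\Omega u\|\|Wu\|$ in modulus. Thus $\sigma(u,H_\Omega u)\ge\frac34\sigma(u,Lu)$, and $H_\Omega$ strictly lags for every $\Omega$.

Choose $b\in C_c^\infty(0,\infty)$ with $\dot b(t)=t$ on $[1,2]$, and put $u_0=\ddot b+2\dot b+b$, so that $Wu_0=\dot b$. Choose a nonzero $\chi\in C_c^\infty(1,2)$ with $\chi\ge0$, and let
$$u=u_0-\Omega^{-1/2}\chi\cos\Omega t,\qquad y=H_\Omega u .$$
Since $\|y\|=O(1)$ as $\Omega\to\infty$, integration by parts gives
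$$\langle u,\dot y\rangle=-\Omega^{1/2}\langle\chi\sin\Omega t,y\rangle+O(1).$$
We have $\|W(\chi\cos\Omega t)\|=O(\Omega^{-1})$, and $\psi_\Omega$ has Lipschitz constant at most $1+\Omega$. Hence $\|y-H_\Omega u_0\|\to0$.

The linear terms of $H_\Omega u_0$ converge in $\mathcal L_2$, so their inner product with $\chi\sin\Omega t$ tends to zero. Also, $W(\pm j)=1/2$ implies that the adjoint of $W_\Omega$ maps $\chi\sin\Omega t$ to $\frac12\chi\sin\Omega t+o(1)$. It follows that
$$\langle\chi\sin\Omega t,y\rangle\to\frac14\int_1^2\chi(t)\sin t\,dt>0 .$$
Therefore (15) fails for all sufficiently large $\Omega$. ∎

## V. Conclusions

Within the class $\mathcal N$, an SSG confined to the upper or lower half-plane forces a conservation law. For incrementally exponentially stable systems in which the input enters linearly, this law decides whether a parallel LTI filter can produce such an SSG. Among fully actuated mechanical systems, lag singles out the Liénard systems (14). The SSG-negative imaginary property thus differs substantially from its derivative-based counterpart. It excludes many standard mechanical models, but under the hypotheses of Theorem 4 it reduces a global stability question to a linear one. The smallest compensating gain in Theorem 2, and the right converse when the input enters nonlinearly, remain to be determined.

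## Appendix

### A. Proof of Theorem 4

For $\tau\in[0,1]$, put $H_i^\tau=(1-\tau)G_i+\tau H_i$ and $F_\tau u=(H_2^\tau u_2,H_1^\tau u_1)$. Define
$$\mathbf K=\begin{bmatrix}0&K_2\\K_1&0\end{bmatrix},\qquad\mathbf D=\begin{bmatrix}0&D_2\\D_1&0\end{bmatrix}.$$
Since $I-\mathbf D$ is invertible, the loop $u=w+F_\tau u$ reduces to a $C^1$, globally Lipschitz differential equation. It is therefore well-posed for every $\tau$.

*Necessity.* Apply the input $\epsilon w$ to the nonlinear loop, with $w\in\mathcal L_2$ bounded. On each finite interval, $u/\epsilon$ converges to the response of the linearized loop as $\epsilon\to0$. The gain bound passes to the limit, and then to all $w\in\mathcal L_2$ by density.

*Sufficiency.* Suppose that the linearized loop is stable. Then $I-\mathbf K$ is invertible. By Lemma 1(iii), scaling and density, $G_1$ lags and $G_2$ strictly lags with the same weight $\nu$ as $H_2$. The same is then true of $H_1^\tau$ and $H_2^\tau$.

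Fix $u\in\mathcal L_2$ and put $w=u-F_\tau u$. Apply Theorem 1 to each $H_i$ and $G_i$, and use Lemma 1(i) and the form of the outputs. This gives $r,q\in\mathcal D$ with
$$F_\tau u=\mathbf Ku-\dot r=\mathbf Du+q,\qquad\|r\|+\|\dot q\|\le\kappa\|u\|,$$
where $\kappa$ is independent of $\tau$.

For $a\in(0,1)$, split signals into their spectral parts on $|\omega|<a$, on $a\le|\omega|\le1/a$ and on $|\omega|>1/a$. From $(I-\mathbf K)u=w-\dot r$ and $(I-\mathbf D)u=w+q$, we obtain
$$\|u_{\rm low}\|+\|u_{\rm high}\|\le\kappa\|w\|+\kappa a\|u\|.\tag{16}$$
With $y_i=H_i^\tau u_i$, antisymmetry gives
$$\sigma(u_1,y_1)+\sigma(u_2,y_2)=\sigma(w_1,y_1)+\sigma(w_2,y_2)\le\kappa\|w\|\|u\| .$$
The first term on the left is nonnegative, and $\nu$ has a positive minimum on $[a,1/a]$. Hence
$$\|(u_2)_{\rm mid}\|^2\le\kappa_a\|w\|\|u\|.\tag{17}$$
Finally, $\|u_1\|\le\|w\|+\kappa\|u_2\|$. Together with (16) and (17), this yields
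$$\|u\|\le\kappa\|w\|+\kappa a\|u\|+\kappa_a\sqrt{\|w\|\|u\|},$$
where only $\kappa_a$ depends on $a$. Choosing $\kappa a\le1/2$, we find a $\gamma$ such that
$$\|u\|\le\gamma\|u-F_\tau u\|\quad\text{for all }u\in\mathcal L_2,\ \tau\in[0,1].\tag{18}$$

We finish with the homotopy argument of [14]. If the loop at $\tau$ is stable, then its gain is at most $\gamma$ by (18). By causality, this bound also holds on finite intervals. A solution at $\tau'$ solves the loop at $\tau$ with input $w+(\tau'-\tau)(F_1-F_0)u$. Thus
$$\|u\|_T\le\gamma\|w\|_T+\gamma\kappa|\tau'-\tau|\,\|u\|_T .$$
Stability therefore extends in steps of length $1/(2\gamma\kappa)$ from $\tau=0$ to $\tau=1$.

For the last statement we use [6, Theorem 5]. It states that, for a stable negative imaginary $G_1$ and a stable strictly negative imaginary $G_2$ with $G_1(\infty)G_2(\infty)=0$ and $G_2(\infty)\succeq0$, the positive feedback loop is internally stable if and only if $\lambda_{\max}(G_1(0)G_2(0))<1$. ∎

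### B. Proof of Theorem 5

By shift invariance, motions may be supported anywhere on $\mathbb R$.

*Sufficiency.* For (14), we have $\sigma(Sy,y)=0$ and $\sigma(M\ddot y,y)=[y,M\dot y]=\sigma(\dot y,M\dot y)=0$. Thus
$$\sigma(u,y)=[C(y),y],\tag{19}$$
which is nonnegative by (3).

*Necessity, step 1: the stiffness is linear.* Repeat a rest-to-rest motion $(u_0,y_0)$ periodically. For $d\in\mathbb R^m$, put $c=g(d,0)$. The pair in Lemma 3 is within distance $O(1)$ of a rest-to-rest motion: keep the complete periods in $[0,T]$, and give the plateau $y=d$ fixed smooth edges. Hence
$$d^\top\!\int u_0\,dt-g(d,0)^\top\!\int y_0\,dt\ge0\quad\text{for all }d .$$
Differentiating at $d=0$ gives $\int u_0\,dt=S^\top\int y_0\,dt$, where $S=\partial_yg(0,0)$. Applying this identity to increasingly long plateaus gives $g(d,0)=S^\top d$. Therefore $S=S^\top$.

*Step 2: the remaining force is a time derivative.* Define the continuous map
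$$\ell(y,v)=g(y,v)-Sy-\Big(\sum_iv_i\,\partial_iM(y)\Big)v .$$
By step 1 and integration by parts, $\int\ell(y,\dot y)\,dt=0$ for all smooth, compactly supported $y$. Mollification extends this to continuous, piecewise smooth $y$ with compact support.

The integral of $\ell(y,\dot y)$ along a path from $0$ to $a$ therefore depends only on $a$, since any two such paths can be closed by the same return path. Call it $C(a)$. The derivative of $C$ at $a$ in the direction $v$ is $\ell(a,v)$. In particular, its partial derivatives are continuous, so $C\in C^1$ and $\ell(a,v)=C'(a)v$. We obtain
$$u=\frac d{dt}\big(M(y)\dot y+C(y)\big)+Sy,\qquad\sigma(u,y)=\sigma(\dot y,M(y)\dot y)+[C(y),y].$$
Replace $y$ by $y(\vartheta\,\cdot)$. By (1) and (3), the first term of $\sigma(u,y)$ is multiplied by $\vartheta$ and the second is unchanged. As $\vartheta\ne0$ is arbitrary, every rest-to-rest motion satisfies
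$$\sigma(\dot y,M(y)\dot y)=0,\qquad[C(y),y]\ge0.\tag{20}$$

*Step 3: the inertia is constant.* Let $y$ consist of three fixed smooth transitions $0\to a$, $a\to b$ and $b\to0$, starting at times $0$, $T$ and $T^2$, and let it be constant in between. Let $m_i$ be the integral of $M(y)\dot y$ over the $i$th transition. By (2), as $T\to\infty$,
$$\sigma(\dot y,M(y)\dot y)=\text{const}+\frac{a^\top m_2-(b-a)^\top m_1}{\pi T}+O(T^{-2}).$$
By (20), the coefficient of $1/T$ vanishes.

Fix $a$ and the first transition. We have shown that the continuous vector field $y\mapsto M(y)^\top a-m_1$ has zero line integral along every smooth path starting at $a$. It therefore vanishes identically. Since $a$ is arbitrary, $M$ is constant. Then $m_1=Ma$, and hence $M^\top=M$.

*Step 4: $C$ is monotone.* Fix $a,b$. For $0<\epsilon<1/2$, choose a rest-to-rest motion $y_\epsilon$ that equals $a$ on $[-1,-\epsilon]$, equals $b$ on $[\epsilon,1]$, and is independent of $\epsilon$ outside $[-1,1]$. On $[-\epsilon,\epsilon]$, let $y_\epsilon(t)=\zeta(t/\epsilon)$ for a fixed smooth transition $\zeta$.

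Consider the double integral (3) for $[C(y_\epsilon),y_\epsilon]$. Its integrand is bounded in modulus by $\kappa\min\{\epsilon^{-2},(t-s)^{-2}\}$, so the pairs with $|s|\le\epsilon$ or $|t|\le\epsilon$ contribute $O(1)$. For pairs with $|s|>1$ or $|t|>1$, the integrand is bounded by $\kappa\min\{1,(t-s)^{-2}\}$ and vanishes unless one variable lies in a fixed compact set. These pairs also contribute $O(1)$. The remaining pairs give
$$[C(y_\epsilon),y_\epsilon]=\frac1\pi\big(C(b)-C(a)\big)^\top(b-a)\,\ln\frac{(1+\epsilon)^2}{4\epsilon}+O(1).$$
Letting $\epsilon\to0$ in (20) proves monotonicity.

*Strict lag.* Under the additional hypotheses, put $q=M\dot y+C(y)$. Then
$$M\dot y=q-C(y),\qquad\dot q=u-Sy$$
is a $C^1$, globally Lipschitz realization. For $u=0$, the function $V=\frac12y^\top My+\frac12q^\top S^{-1}q-\epsilon q^\top My$ satisfies
$$\dot V=-y^\top C(y)-\epsilon|q|^2+\epsilon y^\top SMy+\epsilon q^\top C(y).$$
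For small $\epsilon>0$, the quadratic form $V$ is positive definite and $\dot V\le-\kappa V$. Hence the system belongs to $\mathcal N$.

For $u\in\mathcal L_2$, the signals $y$, $\dot y$ and $C(y)$ belong to $\mathcal D$. Thus (19) remains valid and gives $\sigma(u,y)\ge\delta[y,y]$. Moreover,
$$L^2u=(Ms^2+S)L^2y+sL^2C(y),$$
where both filters on the right are stable and proper. By (3), $[L^2u,L^2u]\le\kappa[y,y]$. The system therefore strictly lags, with $\nu(\omega)$ a positive multiple of $\omega/(1+\omega^2)^2$. ∎
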